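# A short proof of sign consistency in regression with compositional covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Lin et al. (2014) proved that the lasso with a zero-sum constraint recovers the signs of a sparse log-contrast model, and bounded its $\ell_\infty$ error. We give a simpler proof under the same assumptions and with the same constants. The coefficient of each inactive component is redistributed over the active components, using the barycentric coordinates of the nearest point in their affine hull. This bounds the objective from below by a quadratic whose minimum the objective attains. The proof uses no subgradients, Karush–Kuhn–Tucker conditions or dual variables, and it also shows that the solution is unique.

*Some key words*: Affine hull; Compositional data; Irrepresentability condition; Lasso; Log-contrast model; Sign consistency.

## 1. Introduction

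When covariates are proportions, as with the relative abundances of bacterial taxa, only their ratios carry information. The log-contrast model of Aitchison & Bacon-Shone (1984) reflects this by regressing on the log-proportions with coefficients that add up to zero. Lin et al. (2014) combined this model with the lasso penalty (Tibshirani, 1996). Their main theorem gives sign recovery and an $\ell_\infty$ error bound under a compositional version of the irrepresentability condition of Zhao & Yu (2006).

Their proof, the shortest earlier one that we know of, follows the usual route for the lasso (Fuchs, 2005; Wainwright, 2009). It states the optimality conditions of the nonsmooth problem, solves the equations for the active components, and substitutes the solution into the inequalities for the inactive ones. The general theory of Lee et al. (2015), which allows subspace constraints, likewise constructs and checks a dual certificate. Tan et al. (2024) extend the theorem to covariates measured with error, at the price of additional lemmas and a larger constant.

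We prove the theorem by comparing values of the objective. The closest precedent is the noiseless, unconstrained argument of Tropp (2004), which re-expresses a competing representation in terms of the active columns and shows that its $\ell_1$ norm decreases. That argument needs the weights expressing each inactive column to have $\ell_1$ norm below one, whereas our weights must sum to one in order to preserve the constraint. We therefore measure the re-expressed vector by its inner product with the true signs, a linearization of the penalty familiar from Knight & Fu (2000). The loss is handled by the partialling out of Frisch & Waugh (1933). Related direct arguments are those of Tropp (2005), for a sign-dependent condition without noise, and Tropp (2006, 2009), which allows noise and perturbs a restricted minimizer characterized by subgradients.

## 2. The lasso for the linear log-contrast model

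Let $Z=(z_1,\ldots,z_p)$ be a fixed $n\times p$ matrix of log-proportions. The model is

$$
y=Z\beta^*+\varepsilon,\qquad 1_p^{\mathrm T}\beta^*=0,\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$

where $1_p$ is the vector of $p$ ones. Call $\beta\in\mathbb R^p$ feasible if $1_p^{\mathrm T}\beta=0$. For $\lambda>0$, the estimator is defined by the problem

$$
\text{minimize}\quad F(\beta)=\frac1{2n}\|y-Z\beta\|_2^2+\lambda\|\beta\|_1\quad\text{over feasible }\beta. \tag{1}
$$

Throughout we adopt the normalization $\max_j\|z_j\|_2\leqslant\sqrt n$ of Lin et al. (2014).

## 3. Theoretical properties

Write $S$ for the support of $\beta^*$, and put $s=|S|$, $u=\operatorname{sgn}(\beta^*)\in\{-1,0,1\}^p$ and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$. As in Lin et al. (2014), the components are labelled so that $p\in S$. Let $J=S\setminus\{p\}$, and let $C^p$ be the log-ratio covariance matrix, with entries $n^{-1}(z_j-z_p)^{\mathrm T}(z_k-z_p)$ for $j,k<p$. Sets in subscripts select subvectors and submatrices, and $\|\cdot\|_\infty$ applied to a matrix is its largest absolute row sum.

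With $e_1,\ldots,e_p$ denoting the coordinate vectors, let $E$ be the $p\times(s-1)$ matrix with columns $e_k-e_p$ $(k\in J)$. These columns form a basis of

$$
V=\{\beta\in\mathbb R^p:\ 1_p^{\mathrm T}\beta=0,\ \beta_{S^{\mathrm c}}=0\}.
$$

Put $K=C^p_{JJ}=n^{-1}(ZE)^{\mathrm T}ZE$. The design assumption of Lin et al. (2014) is the following.

*Condition* 1. The inverse $K^{-1}$ exists and, for a number $\xi\in(0,1]$,

$$
\bigl\|C^p_{S^{\mathrm c}J}K^{-1}(u_J-u_p1_{s-1})+u_p1_{p-s}\bigr\|_\infty\leqslant1-\xi. \tag{2}
$$

The error bound is expressed through $\varphi=\|EK^{-1}E^{\mathrm T}\|_\infty$. This equals their $\varphi$, because $E$ is their matrix $D_{SS_{\setminus p}}$ padded with rows of zeros. The next proposition explains what the left-hand side of (2) measures.

**Proposition 1.** *If $K$ is invertible, then each column $z_j$ with $j\in S^{\mathrm c}$ can be written as $z_j=Zb_j+r_j$, where*

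(i) *$b_j$ vanishes outside $S$ and its entries sum to one;*

(ii) *$r_j$ is orthogonal to $Zh$ for every $h\in V$, and $\|r_j\|_2\leqslant2\sqrt n$;*

(iii) *$u^{\mathrm T}b_j$ is the entry indexed by $j$ of the vector inside the norm in* (2).

By (i) and (ii), $Zb_j$ is the point nearest to $z_j$ in the affine hull of the active columns, and $b_j$ holds its barycentric coordinates. Condition 1 therefore says that the true signs, averaged with these possibly negative weights, come to at most $1-\xi$ in absolute value. With the linear span in place of the affine hull, the same description gives the condition of Zhao & Yu (2006).

For example, suppose that the columns are a common translate of orthogonal vectors of equal length, as in the illustration of Lin et al. (2014, § 4). The nearest point is then the centroid of the active columns, so $u^{\mathrm T}b_j$ is just the mean of the $s$ true signs.

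The following is Theorem 1 of Lin et al. (2014), with uniqueness added and with their positive constant $c_2$ written out as $c_1^2/8-1$.

**Theorem 1.** *Under Condition* 1, *let $c_1>2\sqrt2$ and suppose that*

$$
\lambda\geqslant\frac{c_1\sigma}{\xi}\Bigl(\frac{\log p}{n}\Bigr)^{1/2},\qquad \beta_{\min}>\frac{3\varphi\lambda}{2}.
$$

*On an event of probability at least $1-p^{1-c_1^2/8}$, problem* (1) *has exactly one solution $\hat\beta$, and*

$$
\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*),\qquad \|\hat\beta_S-\beta_S^*\|_\infty\leqslant3\varphi\lambda/2.
$$

Both results are proved in the Appendix. The proof of Theorem 1 is the chain

$$
F(\beta)\ \geqslant\ G(\bar\beta)\ \geqslant\ G(\hat\beta)\ =\ F(\hat\beta), \tag{3}
$$

in which $\beta$ is any feasible vector,

$$
G(\beta)=\frac1{2n}\|y-Z\beta\|_2^2+\lambda u^{\mathrm T}\beta,\qquad
\bar\beta=\sum_{j\in S}\beta_je_j+\sum_{j\in S^{\mathrm c}}\beta_jb_j, \tag{4}
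$$

and $\hat\beta$ minimizes the quadratic $G$ over $V$. The first inequality holds because redistributing an inactive coefficient saves more in penalty than the noise can cost in fit. The second is the definition of $\hat\beta$, and the equality comes from the assumption on $\beta_{\min}$.

## 4. Discussion

Two parts of the original proof are no longer needed: the optimality conditions for the constrained nonsmooth problem, and the block-matrix calculation that verifies them on the inactive set. They are replaced by the one-line estimates (A2) and (A3). These do not involve $\hat\beta$, so its formula is used only once, to read off the error bound. Uniqueness, which ordinarily takes a further lemma on strict dual feasibility (Wainwright, 2009; Lee et al., 2015), is the case of equality in (3).

The formula (A4) and the noise event (A1) are, up to notation and strictness, those of Lin et al. (2014). The quantities in them are dictated by the conclusion. Any solution with sign vector $u$ minimizes $G$ locally on $V$, and so equals (A4). Perturbing it along $\pm(e_j-b_j)$ then shows that $|n^{-1}r_j^{\mathrm T}\varepsilon+\lambda u^{\mathrm T}b_j|\leqslant\lambda$ is necessary for each $j\in S^{\mathrm c}$.

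The geometry also yields their Proposition 2, that $\xi$ and $\varphi$ are unaffected by the choice of reference component, without calculation. Invertibility of $K$ means that the active columns are affinely independent, so the barycentric coordinates $b_j$ are determined by the columns alone. Similarly, for every $v\in\mathbb R^p$, the vector $EK^{-1}E^{\mathrm T}v$ is the minimizer of $\|Zh\|_2^2/(2n)-v^{\mathrm T}h$ over $h\in V$, a description in which no reference appears.

## Appendix

*Proof of Proposition* 1. Regress $z_j-z_p$ on $ZE$ by least squares. The coefficient vector is $\theta_j=K^{-1}C^p_{Jj}$. The residual $r_j$ is orthogonal to the columns of $ZE$ and is no longer than $z_j-z_p$, which gives (ii). Then $z_j=Zb_j+r_j$ with $b_j=e_p+E\theta_j$, and (i) holds because $E\theta_j\in V$. Finally, $u^{\mathrm T}b_j=u_p+\theta_j^{\mathrm T}(u_J-u_p1_{s-1})$, which is (iii). $\square$

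*Proof of Theorem* 1. Consider the $p$ inequalities

$$
|z_j^{\mathrm T}\varepsilon|<n\lambda/2\quad(j\in S),\qquad |r_j^{\mathrm T}\varepsilon|<n\lambda\xi\quad(j\in S^{\mathrm c}). \tag{A1}
$$

Each has the form $|a^{\mathrm T}\varepsilon|<n\lambda\xi$ for a fixed vector $a$ of length at most $2\sqrt n$, namely $2\xi z_j$ or $r_j$. By the standard bound $\operatorname{pr}\{|N(0,1)|\geqslant t\}\leqslant e^{-t^2/2}$ for $t\geqslant0$, each fails with probability at most $\exp\{-n\lambda^2\xi^2/(8\sigma^2)\}\leqslant p^{-c_1^2/8}$. Hence all of them hold with probability at least $1-p^{1-c_1^2/8}$, and we establish (3) on that event.

Let $\beta$ be feasible, and define $G$ and $\bar\beta$ by (4). Proposition 1 gives $\bar\beta\in V$ and $Z\beta=Z\bar\beta+r$, where $r=\sum_{j\in S^{\mathrm c}}\beta_jr_j$. Since $y-Z\bar\beta=Z(\beta^*-\bar\beta)+\varepsilon$ and $r$ is orthogonal to the first summand,

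$$
\|y-Z\beta\|_2^2-\|y-Z\bar\beta\|_2^2=\|r\|_2^2-2r^{\mathrm T}\varepsilon\geqslant-2r^{\mathrm T}\varepsilon. \tag{A2}
$$

Since $|u^{\mathrm T}b_j|\leqslant1-\xi$ by Condition 1 and Proposition 1(iii),

$$
\|\beta\|_1-u^{\mathrm T}\bar\beta\geqslant\sum_{j\in S^{\mathrm c}}\bigl(|\beta_j|-\beta_ju^{\mathrm T}b_j\bigr)\geqslant\xi\sum_{j\in S^{\mathrm c}}|\beta_j|. \tag{A3}
$$

Thus $F(\beta)-G(\bar\beta)\geqslant\sum_{j\in S^{\mathrm c}}(\lambda\xi-n^{-1}|r_j^{\mathrm T}\varepsilon|)\,|\beta_j|$. By (A1), the first inequality in (3) holds, and it is strict unless $\beta_{S^{\mathrm c}}=0$.

Put $v=n^{-1}Z^{\mathrm T}\varepsilon-\lambda u$. Then $G(\beta^*+E\theta)=G(\beta^*)+\theta^{\mathrm T}K\theta/2-\theta^{\mathrm T}E^{\mathrm T}v$ with $K$ positive definite, so $G$ has on $V$ the unique minimizer

$$
\hat\beta=\beta^*+EK^{-1}E^{\mathrm T}v. \tag{A4}
$$

This gives the second inequality in (3). Only the entries $v_S$ enter (A4), and $\|v_S\|_\infty\leqslant3\lambda/2$ by (A1), so $\|\hat\beta-\beta^*\|_\infty\leqslant3\varphi\lambda/2<\beta_{\min}$. As $\hat\beta\in V$, it follows that $\operatorname{sgn}(\hat\beta)=u$, and hence $G(\hat\beta)=F(\hat\beta)$.

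This proves (3), so $\hat\beta$ solves (1) and has both stated properties. Equality throughout (3) forces first $\beta=\bar\beta$ and then $\bar\beta=\hat\beta$, so there is no other solution. $\square$

## References

Aitchison, J. & Bacon-Shone, J. (1984). Log contrast models for experiments with mixtures. *Biometrika* **71**, 323–30.

Frisch, R. & Waugh, F. V. (1933). Partial time regressions as compared with individual trends. *Econometrica* **1**, 387–401.

Fuchs, J.-J. (2005). Recovery of exact sparse representations in the presence of bounded noise. *IEEE Trans. Info. Theory* **51**, 3601–8.

Knight, K. & Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356–78.

Lee, J. D., Sun, Y. & Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Statist.* **9**, 608–42.

Lin, W., Shi, P., Feng, R. & Li, H. (2014). Variable selection in regression with compositional covariates. *Biometrika* **101**, 785–97.

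Tan, W., Xue, L., Yang, S. & Zhan, X. (2024). High-dimensional log contrast models with measurement errors. arXiv:2407.15084.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Statist. Soc.* B **58**, 267–88.

Tropp, J. A. (2004). Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Info. Theory* **50**, 2231–42.

Tropp, J. A. (2005). Recovery of short, complex linear combinations via $\ell_1$ minimization. *IEEE Trans. Info. Theory* **51**, 1568–70.

Tropp, J. A. (2006). Just relax: Convex programming methods for identifying sparse signals in noise. *IEEE Trans. Info. Theory* **52**, 1030–51.

Tropp, J. A. (2009). Corrigendum in "Just relax: Convex programming methods for identifying sparse signals in noise". *IEEE Trans. Info. Theory* **55**, 917–8.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Info. Theory* **55**, 2183–202.

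Zhao, P. & Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7**, 2541–63.
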